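# The price of a sparse precision matrix in a single-index market

Claude

*Autonomous unpublished manuscript*

Sparse estimates of the inverse volatility matrix are often fitted to stock returns that still contain the market factor, although the true inverse then has no zero entry. We determine what sparsity costs in this situation and what a nonconvex penalty selects. The setting is a single-index market with $p\to\infty$ assets, whose betas and residual variances fill out a compact set of positive values. For $1\ll k\ll p/\log p$, the smallest Stein loss of a precision matrix with average degree at most $k$ is asymptotic to $pV_p^2/(2k)$, with $V_p$ explicit. For $\log p/p\ll\lambda\ll1$, we find the global minimum of the population SCAD criterion to first order. Its minimizers change character when the residual variances cross $(a+1)^{-1/2}$, where $a$ is the SCAD shape parameter. Below this level we describe the network selected from high-frequency data under a spectral constraint, assuming moderately and continuously dispersed loadings and entrywise errors of smaller order than $\lambda$. If the residual variances are also equal, the resulting minimum variance portfolio has, in the limit, at least twice its fitted variance.

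Keywords and phrases: Portfolio allocation, Single-index model, Covariance selection, SCAD, Determinant inequality, High-frequency data.

## 1. INTRODUCTION

The weights of a minimum variance portfolio are proportional to the row sums of the inverse volatility matrix, or precision matrix. With many assets this matrix must be regularized, and a popular choice is to make it sparse. Goto and Xu [8] did so with low-frequency returns. Brownlees et al. [2] and Cai et al. [3] developed sparse precision estimators for intraday data.

Zou, Wang and Wu [18] combined the average realized volatility matrix (ARVM) of Wang and Zou [17] with the SCAD penalty of Fan and Li [7]. They applied the method to the S&P 100 stocks without removing any factor, and about 18% of the fitted entries were nonzero. Under a market factor, however, all off-diagonal entries of the true precision matrix are nonzero and of order $1/p$. There are no large entries for SCAD to protect and no zeros for it to find. What does the criterion select, and how good can any sparse fit be?

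Existing theory does not settle this. Lam and Fan [11] and Loh and Wainwright [13] analyze nonconvex penalties when the truth is sparse. Koike [10] and Lee and Seregina [12] note that factors destroy sparsity, and remove them first. Heinävaara et al. [9] exhibit failures of $\ell_1$ methods in latent-variable-like models. For the best sparse fit itself, Chow and Liu [4] solved the case of trees.

The closest results come from graph theory. The sparsifiers of Batson et al. [1] give a loss of order $p/k$ at average degree $k$. For identical assets and Laplacians of regular graphs, the constant is governed by McKay's count of spanning trees [14]. Csikvári and Szegedy [5] proved that every graph with $e$ edges carries a correlation matrix that equals $x\in[0,1)$ on all edges and has determinant at least $(1-x^2)^e$. Their inequality yields our lower bound for identical assets, but it requires the same value on every edge.

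In this article we prove a weighted inequality, valid for all positive definite matrices regardless of signs and degrees, and match it with a construction. This gives the sharp cost of sparsity in a heterogeneous single-index market and the global SCAD minimum to first order. Under further conditions it also gives the selected network and its portfolio.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. METHODS

### 2.1 Single-index volatility matrix

Let the log prices satisfy $dX_i=\mu_i\,dt+\beta_i\sigma_0(t)\,dB_0+\sigma_i(t)\,dB_i$ on $[0,1]$, with independent Brownian motions and $\int_0^1\sigma_0^2=1$. The integrated volatility matrix has the form of Sharpe [16],
$$\Sigma=\beta\beta^\top+D,\qquad D=\operatorname{diag}(d_1,\dots,d_p),$$
and we treat it as nonrandom. Put $b_i=\beta_i/\sqrt{d_i}$ and $y_i=1/b_i$. Let $\nu_p$ be the distribution that gives mass $b_i^2/\|b\|^2$ to $y_i$.

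We assess a precision matrix $\Omega=(\omega_{ij})\succ0$ by Stein's loss, which is twice the Gaussian Kullback–Leibler divergence:
$$L(\Omega)=\operatorname{tr}(\Sigma\Omega)-\log\det(\Sigma\Omega)-p.$$

### 2.2 Regularization

Fix $a>2$. The SCAD penalty is $p_\lambda(t)=\lambda^2\rho(t/\lambda)$, where $\rho(v)$ equals $v$ on $[0,1]$, $(2av-v^2-1)/(2a-2)$ on $[1,a]$, and $(a+1)/2$ beyond $a$. Write
$$\ell=\lambda\sqrt{a+1}.$$
We call an ordered pair $i\ne j$ an *edge* if $|\omega_{ij}|\ge a\lambda$. An edge pays the flat penalty $\ell^2/2$. Let $E(\Omega)$ be the number of edges.

Given the ARVM estimator $\tilde\Sigma$, the criterion of [18] is
$$-\log\det\Omega+\operatorname{tr}(\tilde\Sigma\Omega)+\sum_{i\ne j}p_\lambda(|\omega_{ij}|).\tag{1}$$
The penalty is bounded, so (1) is unbounded below unless $\tilde\Sigma\succ0$. We therefore add a spectral constraint, as in [13], and let $\widehat\Omega$ be any global minimizer of (1) over $0\prec\Omega\preceq M\mathbf I$. Up to a constant, the population version of (1) is
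$$F(\Omega)=L(\Omega)+\sum_{i\ne j}p_\lambda(|\omega_{ij}|).$$

### 2.3 A covering problem

For symmetric positive weights $\theta_{ij}$, define
$$V_p(\theta)=\frac1p\min\Big\{\sum_{i,j}\theta_{ij}\Pi_{ij}:\ \Pi_{ij}=\Pi_{ji}\ge0,\ \Pi b\ge b\Big\}.\tag{2}$$
By linear programming duality,
$$V_p(\theta)=\frac2p\max\Big\{\sum_ib_i^2\phi_i:\ \phi_i\ge0,\ b_ib_j(\phi_i+\phi_j)\le\theta_{ij}\text{ for all }i,j\Big\}.\tag{3}$$
Write $V_p$ for the value at $\theta\equiv1$. If $G$ is the quantile function of $\nu_p$, then
$$V_p=\frac{\min_{0\le h\le1}\Big\{2(\min_iy_i)\int_{1-h}^1G(u)\,du+\int_0^{1-h}G(u)G(1-h-u)\,du\Big\}}{\int_0^1G(u)^2\,du}.\tag{4}$$
To see this, note that $b_ib_j\Pi_{ij}/\|b\|^2$ is a coupling with cost $y_iy_j$ whose marginal dominates $\nu_p$. For a given marginal, the rearrangement inequality shows that the order-reversing coupling is best. Its cost decreases when the excess mass $h$ is moved to the smallest $y_i$, and $h>1$ only adds cost. Finally, $\|b\|^2\int G^2=p$.

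## 3. ASYMPTOTIC PROPERTIES

All limits are taken as $p\to\infty$.

**(A1)** The pairs $(\beta_i,d_i)$ lie in a fixed compact set $\mathcal Z\subset(0,\infty)^2$, and their empirical distribution converges weakly to a law with support $\mathcal Z$. Let $d_-$ and $d_+$ be the extreme values of $d$ on $\mathcal Z$.

**(A2)** $\lambda\to0$ and $p\lambda/\log p\to\infty$.

**Theorem 3.1.** *Assume (A1), and let $k\to\infty$ with $k\log p=o(p)$. The infimum of $L(\Omega)$ over all $\Omega\succ0$ with at most $pk$ nonzero off-diagonal entries is*
$$\{1+o(1)\}\,\frac{pV_p^2}{2k}.$$

The next theorem shows that SCAD acts on the factor like a linear penalty with an explicit slope.

**Theorem 3.2.** *Assume (A1) and (A2). Then*
$$\inf_{\Omega\succ0}F(\Omega)=\{1+o(1)\}\,p\lambda V_p(\theta),\qquad\theta_{ij}=\min\big\{(d_id_j)^{-1/2},\sqrt{a+1}\big\}.\tag{5}$$
*Let $\Omega$ be any sequence with $F(\Omega)\le\inf F+o(p\lambda)$.*

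*(i) If $(a+1)d_-^2>1$, then $L(\Omega)=o(p\lambda)$ and $E(\Omega)=o(p/\lambda)$. The number of nonzero entries is of larger order than $p/\lambda$.*

*(ii) If $(a+1)d_+^2<1$, then $L(\Omega)\sim p\ell V_p/2$ and $E(\Omega)\sim pV_p/\ell$. The off-diagonal entries that are not edges have absolute sum $o(p)$.*

In case (ii), therefore, the criterion creates many unshrunk entries although the true matrix has none of that size.

To describe them, let $\nu$ be the weak limit of $\nu_p$, which exists under (A1).

**(A3)** The support of $\nu$ is an interval $[y_-,y_+]$, and its distribution function $F_\nu$ is continuous. With $y_0$ the median, put
$$T=F_\nu^{-1}(1-F_\nu),\qquad\phi(y)=\frac{y_0^2}2+\int_{y_0}^yT(s)\,ds.$$
We require $\phi(y_-)>0$.

**(A4)** $\max_{i,j}|\tilde\Sigma_{ij}-\Sigma_{ij}|=o_P(\lambda)$, and $M\ge3/d_-$ is fixed.

The inequality in (A3) holds whenever $y_+\le2y_-$, since then $\phi(y_-)>y_0^2/2-(y_0-y_-)y_+\ge(y_+-y_0)^2/2$. For (A4), Theorem 1 of [17] gives $\mathbb E|\tilde\Sigma_{ij}-\Sigma_{ij}|^q\le Cn^{-q/6}$ for ARVM with $n$ noisy observations, under its sampling conditions and moment conditions indexed by $q$. It then suffices that $\lambda\gg p^{2/q}n^{-1/6}$.

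**Theorem 3.3.** *Assume (A1)–(A4) and $(a+1)d_+^2<1$. Then $F(\widehat\Omega)\le\inf F+o_P(p\lambda)$. If $A$ is the adjacency matrix of the edges of $\widehat\Omega$, each of the sums*
$$\sum_{i,j}\big|\sqrt{d_id_j}\,\widehat\omega_{ij}-1\{i=j\}+\ell A_{ij}\big|,\qquad\ell\sum_{i,j}A_{ij}|y_j-T(y_i)|,\qquad\sum_i\Big|\ell\sum_jA_{ij}-\frac{T(y_i)}{y_i}\Big|$$
*is $o_P(p)$.*

Thus nearly all edges have the same standardized strength $\ell$, which is set by the tuning parameter. A typical asset has about $T(y_i)/(\ell y_i)$ neighbours, taken from the opposite quantile of $\nu$.

Finally, let $\widehat w=\widehat\Omega\mathbf1/\mathbf1^\top\widehat\Omega\mathbf1$ be the portfolio with unrestricted short sales. Its fitted variance is $\widehat R=1/\mathbf1^\top\widehat\Omega\mathbf1$. The smallest attainable variance is $R^*=1/\mathbf1^\top\Sigma^{-1}\mathbf1$.

**Theorem 3.4.** *In addition to the assumptions of Theorem 3.3, suppose that $1/\beta_i=\chi(y_i)$ for a fixed continuous, strictly increasing function $\chi$. Let $\varrho\in[-1,0)$ be the correlation of $\chi$ and $\chi\circ T$ under $\nu$. Then*
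$$\frac{\widehat R}{R^*}=\frac1{1-\varrho}+o_P(1),\qquad\frac{\widehat w^\top\Sigma\widehat w}{\widehat R}\ge2-o_P(1).$$

The extra assumption holds if the assets have a common residual variance or a common total variance.

## 4. NUMERICAL EXAMPLES

The values below are evaluations of the limit formulas. No simulation is involved.

### 4.1 Identical assets

Here $V_p=1$, so the best loss at average degree $k$ is about $p/(2k)$. Two natural sparse models do worse. Regressing every stock on the same $k/2$ reference stocks costs about $2p/k$. Splitting the market into independent sectors of size $k$ costs about $(p/k)\log k$.

For the customary $a=3.7$, the transition in Theorem 3.2 occurs at residual variance $0.461$. Below it, a SCAD minimizer has on average about $0.461/\lambda$ edges per row.

The local linear approximation algorithm used in [18] cannot approach this solution when $\tilde\Sigma=\Sigma$. Both of its starting values are permutation invariant and each step is strictly convex, so every iterate is permutation invariant. An iterate therefore has $0$ or $p(p-1)$ edges, and Theorem 3.2(ii) excludes both.

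### 4.2 Heterogeneous assets

Let $\log y$ be uniform on $[0,\log r]$ under $\nu$. Then $T(y)=r/y$, and (A3) holds exactly when $r<e$. Formula (4) gives
$$\lim V_p=\frac{2r\log r}{r^2-1}\quad(r\le e),\qquad\lim V_p=\frac{2(2r-e)}{r^2-1}\quad(r\ge e).$$
For $r>e$ the optimal $h$ is $1-1/\log r$. The construction in the Appendix then regresses the weakly loaded stocks on a small group of strongly loaded ones.

For $r=2$ and a common residual variance below the transition, $\lim V_p=0.924$ and $\varrho=-0.984$. The fitted variance tends to 50.4% of the lowest variance that any portfolio can achieve.

## 5. DISCUSSION AND CONCLUSIONS

A sparse precision matrix can imitate a market factor by spreading it over many weak links, and Theorem 3.1 gives the sharp cost of doing so. When residual variances are small, the SCAD criterion prefers such an imitation to the truth. A sparse fit with many unshrunk entries is therefore not by itself evidence of direct links between stocks. Under the conditions of Theorem 3.4, the fit also reports at most half the variance of its own portfolio.

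The results have limits. They concern one factor, a deterministic $\lambda$, and global or nearly global minimizers. They do not cover tuning by BIC or general local minimizers. We also bound the true portfolio variance only from below, because a first-order analysis of $F$ does not determine the residual market exposure.

## APPENDIX A. PROOFS

Put $K=D^{1/2}\Omega D^{1/2}$, $\Gamma=\mathbf I+bb^\top$ and $g(x)=x-1-\log x$. If $\kappa_i$ are the eigenvalues of $K$, then
$$L=\operatorname{tr}(K\Gamma)-\log\det(K\Gamma)-p=b^\top Kb+\sum_ig(\kappa_i)-\log(1+\|b\|^2).\tag{6}$$
The letter $C$ denotes constants depending only on $\mathcal Z$, $a$ and $M$.

All weights $\theta$ used below are bounded away from $0$ and $\infty$. Testing (2) with $\Pi=\mathbf I$ and (3) with a constant shows that $V_p(\theta)$ is too. Optimal solutions satisfy $\sum\Pi_{ij}\le Cp$ and $\phi_i\le C$.

### A.1 A determinant inequality

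For $x,t\ge0$, define
$$H(x,t)=\tfrac12t^2-\tfrac12(t-x)_+^2=\max_{0\le u\le x}(ut-u^2/2),$$
so that $\partial_tH=\min(x,t)$. For $i\ne j$ put $P_{ij}=(-K_{ij})_+$. For a vector $\psi$ put $t_{ij}=b_ib_j(\psi_i+\psi_j)$.

**Lemma A.1.** *For every $K\succ0$, $0<\epsilon<1$ and $\psi\in[0,\epsilon]^p$,*
$$L\ge2\sum_ib_i^2\psi_i-\sum_{i\ne j}H(P_{ij},t_{ij})-2\epsilon^2\sum_i(b_i^2+b_i^4)-\log(1+\|b\|^2).$$

*Proof.* We use the duality behind covariance selection [6]. For any $W\succ0$ we have $\operatorname{tr}(KW)-\log\det(KW)\ge p$, and hence
$$L\ge\operatorname{tr}\{K(\Gamma-W)\}+\log\det W-\log\det\Gamma.\tag{7}$$
We build $W$ from a triangular factor, in the manner of an incomplete Cholesky factorization.

Let $\Phi(\psi)=2(1-\epsilon)\sum b_i^2\psi_i-\sum_{i\ne j}H(P_{ij},t_{ij})$. It suffices to prove
$$L\ge\Phi(\psi)-2\epsilon^2\sum b_i^4-\log\det\Gamma\tag{8}$$
when $\psi$ maximizes $\Phi$ over $[0,\epsilon]^p$. Relabel the assets so that $\psi_1\le\dots\le\psi_p$, and put $Q_{ij}=\min(P_{ij},t_{ij})$ for $i\ne j$.

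If $\psi_i>0$, then $\partial_i\Phi\ge0$, which reads $\sum_{l\ne i}Q_{il}b_l\le(1-\epsilon)b_i$. If $\psi_i=0$, then $Q_{il}=0$ for $l<i$. In both cases $\sum_{l<i}Q_{il}b_l\le(1-\epsilon)b_i$. For $l<\min(i,j)$, the ordering gives $Q_{jl}\le b_jb_l(\psi_i+\psi_j)$. Thus for all $i,j$, including $i=j$,
$$\sum_{l<\min(i,j)}Q_{il}Q_{jl}\le(1-\epsilon)t_{ij}.\tag{9}$$

Define recursively
$$N_{ij}=b_ib_j\psi_i\psi_j+\sum_{l<\min(i,j)}Q_{il}Q_{jl}/\delta_l,\qquad\delta_i=1+t_{ii}-N_{ii}.$$
Since $b_ib_j\psi_i\psi_j\le\epsilon t_{ij}$, induction and (9) give $\delta_i\ge1$ and $0\le N_{ij}\le t_{ij}$.

Let $B$ be the strictly lower triangular part of $Q$, let $\Delta=\operatorname{diag}(\delta_i)$, and put $f_i=b_i(1-\psi_i)$. Take
$$W=ff^\top+(\Delta+B)\Delta^{-1}(\Delta+B)^\top.$$
Then $W_{ii}=\Gamma_{ii}$, and $\Gamma_{ij}-W_{ij}=t_{ij}-Q_{ij}-N_{ij}$ for $i\ne j$. If $K_{ij}\ge0$, then $Q_{ij}=0$ and the pair contributes a nonnegative amount to the trace in (7). Otherwise it contributes at least $-P_{ij}(t_{ij}-Q_{ij})$.

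Also $\det W\ge\prod\delta_i$ and $0\le\delta_i-1\le2\epsilon b_i^2$. Using $\log(1+x)\ge x-x^2/2$, we get
$$\log\det W\ge2(1-\epsilon)\sum_ib_i^2\psi_i-\frac12\sum_{i\ne j}Q_{ij}^2-2\epsilon^2\sum_ib_i^4.$$
Since $P_{ij}(t_{ij}-Q_{ij})+Q_{ij}^2/2=H(P_{ij},t_{ij})$, (8) follows. □

Under (A1) and (A2), the last two terms in the lemma are $o(p\lambda)$ when $\epsilon=O(\lambda)$.

### A.2 A matching construction

Fix a small $\eta>0$. In this subsection $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but $C$ does not.

Choose a maximal $\eta$-separated subset of $\mathcal Z$ and assign each asset to a nearest point of it. This gives finitely many classes $I,J,\dots$, with representative values $b_I$ and $d_I$. By (A1), each class has size of order $p$. Within class $I$, the ratios $b_i/b_I$ and $d_i/d_I$ are within $C\eta$ of one. Fix numbers $u_{IJ}=u_{JI}>0$.

**Lemma A.2.** *Assume (A1) and (A2). Let $\Pi$ be feasible in (2), with total sum at most $Cp$ and block sums $\Pi_{IJ}$. For large $p$ there are a matrix $K\succ0$, a set $\mathcal R$ of $O(1/\lambda)$ assets, and numbers $\Pi'_{IJ}$ with $\sum(\Pi'_{IJ}-\Pi_{IJ})_+\le C\eta p$, such that:*

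*(a) $L\le\frac\lambda2\sum_{I,J}u_{IJ}\Pi'_{IJ}+o(p\lambda)$.*

*(b) Outside $\mathcal R\times\mathcal R$, block $I\times J$ of $K$ has at most $\Pi'_{IJ}/(\lambda u_{IJ})$ nonzero off-diagonal entries, and their absolute sum is at most $\Pi'_{IJ}$.*

*If $\Pi b=b$, one can take $\mathcal R=\emptyset$ and $K\preceq3\mathbf I$.*

*Proof.* **Dividing the assets.** Call $b_i^2$ the mass of asset $i$. Let $m_I$ be the mass of class $I$, and let $m=\|b\|^2$. Put $\pi_{IJ}=\sum_{i\in I,j\in J}b_ib_j\Pi_{ij}$ and $\gamma_I=m_I/\sum_J\pi_{IJ}\le1$. Define
$$s_{IJ}=(1-\eta)\pi_{IJ}(\gamma_I-\gamma_J)_+,\qquad c_{IJ}=(1-\eta)\pi_{IJ}\min(\gamma_I,\gamma_J)+\frac{\eta m_Im_J}{2m}.$$
Then $\sum_J(s_{IJ}+c_{IJ})=(1-\eta/2)m_I$.

Inside each class $I$, choose disjoint sets $\mathcal R_I$ and $\mathcal L_{IJ}$, one of the latter for each $J$. The set $\mathcal R_I$ has $\max_Jn_{JI}$ elements, where $n_{JI}=\lceil b_J/(b_I\lambda u_{IJ})\rceil$. The set $\mathcal L_{IJ}$ has mass in $(s_{IJ}-C,s_{IJ}]$. If $\Pi b=b$, all $s_{IJ}$ vanish and we take all these sets empty.

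Let $I'$ be the rest of the class, with mass $m_I'$. For large $p$, the difference $m_I'-\sum_Jc_{IJ}$ lies in $[0,\eta m_I]$. Add it to $c_{II}$, so that $\sum_Jc_{IJ}=m_I'$. Set
$$\Pi'_{IJ}=(1+C\eta)\frac{c_{IJ}+s_{IJ}+s_{JI}}{b_Ib_J}.$$
Since $\max(\gamma_I,\gamma_J)\le1$, we have $\sum(\Pi'_{IJ}-\Pi_{IJ})_+\le C\eta p$. We take $K=K_0\oplus K_1$, where $K_0$ acts on $\bigcup I'$.

**The block $K_1$.** Let $\mathcal R=\bigcup\mathcal R_I$ and $\mathcal L=\bigcup\mathcal L_{IJ}$. For $i\in\mathcal L_{IJ}$, choose $S\subset\mathcal R_J$ of size $n_{IJ}$ and put $z_i=b_ib_S/\|b_S\|^2$, where $b_S$ is $b$ with the coordinates outside $S$ set to zero. Define
$$K_1=(\Gamma_{\mathcal{RR}})^{-1}+\sum_{i\in\mathcal L}(e_i-z_i)(e_i-z_i)^\top,$$
with the first term padded by zeros. Then $\det K_1=1/\det\Gamma_{\mathcal{RR}}\ge1/\det\Gamma$.

Since $(e_i-z_i)^\top b=0$, this block contributes $|\mathcal R|+|\mathcal L|+\sum\|z_i\|^2$ to $\operatorname{tr}(K\Gamma)$. Hence
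$$L\le\sum_{i\in\mathcal L}\|z_i\|^2+b_0^\top K_0b_0+\operatorname{tr}g(K_0),\tag{10}$$
where $b_0$ is the restriction of $b$ to $\bigcup I'$.

Put $\sigma_{IJ}=(1+C\eta)s_{IJ}/(b_Ib_J)$. The vectors $z_i$ with $i\in\mathcal L_{IJ}$ have at most $\sigma_{IJ}/(\lambda u_{IJ})$ nonzero entries in total. These entries have sum at most $\sigma_{IJ}$ and sum of squares at most $\lambda u_{IJ}\sigma_{IJ}$. This accounts for the $s$ terms in (a) and (b).

**The block $K_0$.** For each $I$, partition the circle $\mathbb R/\mathbb Z$ into arcs $U_i$, $i\in I'$, of length $b_i^2/m_I'$. For an unordered pair of classes $I,J$, possibly equal, put
$$q=\frac{c_{IJ}b_Ib_J}{\lambda u_{IJ}m_I'm_J'}\asymp\frac1{p\lambda},\qquad r=\lceil\lambda^{-1/2}\rceil.$$
Let $\xi=\xi_{IJ}$ be the average of $r$ uniform densities on arcs of length $q/r$ with independent uniform centres.

The Fourier coefficients of one such density have modulus at most one and square sum $r/q$. An average of $r$ independent uniform phases has second absolute moment $1/r$ and fourth absolute moment at most $2/r^2$. Therefore
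$$\mathbb E\sum_\tau|\hat\xi(\tau)|^2\le1+\frac1q,\qquad\mathbb E\sum_\tau|\hat\xi(\tau)|^4\le1+\frac2{rq}.$$
The first sum is always at least $1/q$, by Cauchy–Schwarz. By Markov's inequality we can fix the centres so that the two sums are at most $1/q+3$ and $3+6/(rq)$.

For $i\in I'$ and $j\in J'$, define
$$Z_{ij}=\frac{c_{IJ}}{b_ib_j}\int_{U_i}\int_{U_j}\xi_{IJ}(s+t)\,ds\,dt,\qquad K_0=(1+\lambda^2)\mathbf I-Z.$$
The matrix $Z$ is symmetric with nonnegative entries, and $Zb_0=b_0$. So $\|Z\|=1$, which gives $0\prec K_0\preceq3\mathbf I$. Also $b_0^\top K_0b_0=O(p\lambda^2)$.

Block $I'\times J'$ of $Z$ has sum at most $(1+C\eta)c_{IJ}/(b_Ib_J)$. Each of its rows has at most $(1+C\eta)qm_J'/b_J^2+O(r)$ nonzero entries. Since $r=o(1/\lambda)$ and $c_{IJ}\asymp p$, this completes (b).

The same block equals $c_{IJ}/\sqrt{m_I'm_J'}\le1$ times a compression of the integral operator with kernel $\xi(s+t)$. That operator has singular values $|\hat\xi(\tau)|$. Consequently
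$$\operatorname{tr}Z^2\le\lambda\sum_{I,J}\frac{u_{IJ}c_{IJ}}{b_Ib_J}+O(1),\qquad\operatorname{tr}Z^4=O(1+p\lambda^{3/2}).$$
For $|x|\le1$, treating $|x|\le1/2$ and $|x|>1/2$ separately gives
$$g(1+\lambda^2-x)\le x^2/2+C\{\lambda^2+|x|^3+x^4\log(1/\lambda)\}.$$
By (A2), $\operatorname{tr}Z^4\log(1/\lambda)=o(p\lambda)$. Moreover $\operatorname{tr}|Z|^3\le(\operatorname{tr}Z^2\operatorname{tr}Z^4)^{1/2}=o(p\lambda)$. Thus $\operatorname{tr}g(K_0)\le\frac12\operatorname{tr}Z^2+o(p\lambda)$, and (10) gives (a). □

### A.3 Proof of Theorem 3.1

Let $(\phi_i)$ solve (3) with $\theta\equiv1$. Apply Lemma A.1 with $\psi_i=\phi_iV_p/k$, so that $t_{ij}\le V_p/k$. Since $H(0,t)=0$ and $H(x,t)\le t^2/2$,
$$L\ge\frac{pV_p^2}k-\frac{pk}2\cdot\frac{V_p^2}{k^2}-o(p/k)=\frac{pV_p^2}{2k}-o(p/k).$$

Conversely, apply Lemma A.2 to an optimal $\Pi$, with $u\equiv1$ and $\lambda=\{V_p+(C+1)\eta\}/k$. The number of nonzero off-diagonal entries is at most $p(V_p+C\eta)/\lambda+O(k^2)$, which is below $pk$ for large $p$. The loss is at most $\lambda p(V_p+C\eta)/2+o(p/k)$. Let $\eta\downarrow0$. □

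### A.4 Proof of Theorem 3.2

**The effective slope.** The following calculation is akin to the convex relaxation of a ridge-plus-cardinality penalty in [15]. For $\delta>0$, the function $\rho(v)/v+\delta v/2$ increases from $1$ on $(0,1]$ and is concave on $[1,a]$. Beyond $a$ it equals $(a+1)/(2v)+\delta v/2$. Hence
$$\inf_{v>0}\{\rho(v)/v+\delta v/2\}=\min\{1,\sqrt{(a+1)\delta}\}.\tag{11}$$
If $(a+1)\delta<1$, the infimum is attained at $v=\sqrt{(a+1)/\delta}>a$, and the infimum over $(0,a]$ is strictly larger.

Take $\delta=d_id_j$ and substitute $u=\lambda\sqrt\delta\,v$ in the definition of $H$. Since $\rho$ is nondecreasing, for $c,\tau>0$ we obtain
$$H(P_{ij},\lambda\tau)\le c\,p_\lambda(|\omega_{ij}|)\quad\text{if}\quad\sqrt\delta\,\tau\le c\,\frac{\rho(v)}v+\frac{\delta v}2\ \text{ for all }0<v\le\frac{|\omega_{ij}|}\lambda.\tag{12}$$

**Proof of (5).** Let $(\phi_i)$ solve (3). For fixed $s>0$, Lemma A.1 with $\psi_i=s\lambda\phi_i$ gives
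$$L+\sum_{i\ne j}H(P_{ij},s\lambda\theta_{ij})\ge s\,p\lambda V_p(\theta)-o(p\lambda),\tag{13}$$
uniformly in $\Omega$. By (11) and (12), $H(P_{ij},\lambda\theta_{ij})\le p_\lambda(|\omega_{ij}|)$. Taking $s=1$ proves the lower bound.

For the upper bound, apply Lemma A.2 to an optimal $\Pi$. If $(a+1)d_Id_J\le1$, take $u_{IJ}=\sqrt{a+1}$ and bound each penalty by $\ell^2/2$. Otherwise take $u_{IJ}=\eta$ and use $p_\lambda(t)\le\lambda t$. In both cases the block contributes at most $\lambda\Pi'_{IJ}(\theta_{IJ}+C\eta)$ to $F$, where $\theta_{IJ}$ is evaluated at $d_I,d_J$. The entries in $\mathcal R\times\mathcal R$ have total penalty $O(1)$. Thus $F\le p\lambda\{V_p(\theta)+C\eta+o(1)\}$, and (5) follows.

**Proof of (i).** Choose $\epsilon>0$ with $(a+1)d_-^2\ge1+\epsilon$. By (13), the nonnegative terms $p_\lambda(|\omega_{ij}|)-H(P_{ij},\lambda\theta_{ij})$ sum to $o(p\lambda)$. On an edge, such a term is at least $\lambda^2(a+1-d_-^{-2})/2$. So $E=o(p/\lambda)$.

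By (11) with $\delta/(1+\epsilon)$ in place of $\delta$, condition (12) holds for $c=1+\epsilon$ and $\tau=(1+\epsilon)\theta_{ij}$. Then (13) with $s=1+\epsilon$ gives
$$(1+\epsilon)F-\epsilon L\ge(1+\epsilon)p\lambda V_p(\theta)-o(p\lambda).$$
Hence $L=o(p\lambda)$. If the number of nonzero entries were $O(p/\lambda)$ along a subsequence, this would contradict Theorem 3.1.

**Proof of (ii).** Now $\lambda\theta_{ij}=\ell$. Let $\Lambda$ be the total penalty of the non-edges. By the remark after (11) and compactness, there is $\epsilon>0$ such that (12) holds on every non-edge with $c=1-\epsilon$ and $\lambda\tau=(1+\epsilon)\ell$. For $|s-1|\le\epsilon$, (13) therefore gives
$$L+(1-\epsilon)\Lambda+s^2\ell^2E/2\ge s\,p\ell V_p-o(p\lambda).$$
On the other hand, $L+\Lambda+\ell^2E/2=p\ell V_p+o(p\lambda)$.

Taking $s=1$ shows that $\Lambda=o(p\lambda)$. Since $\lambda t\le2p_\lambda(t)$ for $t\le a\lambda$, the non-edges have absolute sum $o(p)$. Subtracting the two relations also gives
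$$(s^2-1)\ell^2E/2\ge(s-1)p\ell V_p-o(p\lambda).$$
Letting $s\to1$ from both sides yields $E\sim pV_p/\ell$. It follows that $L\sim p\ell V_p/2$. □

### A.5 Proof of Theorem 3.3

By passing to almost surely convergent subsequences, we may treat (A4) as deterministic.

**Step 1: the dual solution.** The map $T$ is a continuous, strictly decreasing involution that preserves $\nu$. The function $t\mapsto st-\phi(t)$ has derivative $s-T(t)$, so its unique minimizer is $T(s)$. The minimum value has derivative $T(s)$ in $s$ and equals $y_0^2/2$ at $s=y_0$. It is therefore $\phi(s)$, and
$$\phi(s)+\phi(t)\le st,\quad\text{with equality exactly when }t=T(s).\tag{14}$$
By (A3), the vector $(\phi(y_i))$ is positive. It is thus feasible in (3) for $\theta\equiv1$, and
$$2\sum_ib_i^2\phi(y_i)=\|b\|^2\Big\{\int yT(y)\,d\nu+o(1)\Big\}.$$
The order-reversing coupling with $h=0$ in (4) gives a matrix $\Pi$ with $\Pi b=b$ whose cost has the same expansion. So both quantities equal $pV_p+o(p)$. By the last assertion of Lemma A.2, the infimum of $F$ over $\Omega\preceq M\mathbf I$ is $p\ell V_p+o(p\lambda)$.

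**Step 2: the estimation error.** For $\Omega\preceq M\mathbf I$, identity (6) gives
$$b^\top Kb+\|K-\mathbf I\|_F^2\le C(L+\log p).\tag{15}$$
Split the entries into the diagonal, the non-edges and the edges. Since $E\le2F/\ell^2$,
$$\lambda\sum_{i,j}|\omega_{ij}|\le Mp\lambda+2F+C\lambda\sqrt E\,\|K-\mathbf I\|_F\le C(p\lambda+F).$$
Hence $|\operatorname{tr}\{(\tilde\Sigma-\Sigma)\Omega\}|\le o(1)\{p\lambda+F(\Omega)\}$ uniformly on the constraint set. With Step 1, this proves $F(\widehat\Omega)\le\inf F+o(p\lambda)$. From now on $\Omega=\widehat\Omega$, and Theorem 3.2(ii) applies.

**Step 3: location of the edges.** Put $\psi_i^*=\ell\phi(y_i)$. The corresponding $t_{ij}^*$ are at most $\ell$. By Lemma A.1, the nonnegative terms $p_\lambda(|\omega_{ij}|)-H(P_{ij},t^*_{ij})$ sum to $o(p\lambda)$. On an edge, such a term equals
$$\tfrac12(\ell^2-t_{ij}^{*2})+\tfrac12(t_{ij}^*-P_{ij})_+^2.$$
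So there is $\epsilon_p\to0$ such that, apart from $o(p/\lambda)$ exceptional edges, both $t_{ij}^*$ and $P_{ij}$ are at least $(1-\epsilon_p)\ell$. By (14) and compactness, $|y_j-T(y_i)|\to0$ uniformly over the nonexceptional edges. Since $E=O(p/\lambda)$, the second sum in the theorem is $o(p)$.

**Step 4: degrees.** Apply Lemma A.1 with $\psi=\psi^*+\epsilon\ell\zeta$, where $\zeta\in\{-1,1\}^p$ and $0<\epsilon<\phi(y_-)$. Use $H(x,t)\le xt$ on non-edges and $H(x,t)\le t^2/2$ on edges. This gives
$$L\ge2\sum_ib_i^2\psi_i-\frac12\sum_{i,j}A_{ij}t_{ij}^2-o(p\lambda).$$
At $\psi=\psi^*$ the right side is at least $p\ell V_p-\ell^2E/2-o(p\lambda)=L-o(p\lambda)$. Expanding in $\epsilon$, we obtain, uniformly in $\zeta$,
$$2\epsilon\ell\sum_i\zeta_ib_i\Big(b_i-\sum_jA_{ij}t_{ij}^*b_j\Big)\le C\epsilon^2p\lambda+o(p\lambda).$$
Choose $\zeta_i$ to be the sign of the bracket. Let $p\to\infty$ and then $\epsilon\downarrow0$. Together with Step 3, this gives
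$$\|b-\ell Ab\|_1=o(p).\tag{16}$$
By Step 3 again, we may replace $b_j$ by $1/T(y_i)$ in row $i$. So the third sum is $o(p)$.

**Step 5: sizes of the entries.** Put $Y=K-\mathbf I+\ell A$. By (15), $\|K-\mathbf I\|_F^2=O(p\lambda)$. Cauchy–Schwarz then shows that the diagonal and the exceptional edges contribute $o(p)$ to $\sum|Y_{ij}|$. So do the non-edges, by Theorem 3.2(ii). On the remaining edges, $Y_{ij}\le\epsilon_p\ell$. Thus the positive entries of $Y$ sum to $o(p)$.

By (15) and (16),
$$b^\top Yb=b^\top Kb-b^\top(b-\ell Ab)=o(p).$$
The $b_i$ are bounded away from $0$ and $\infty$, so the negative entries of $Y$ also sum to $o(p)$. This bounds the first sum. □

### A.6 Proof of Theorem 3.4

Let $x=D^{-1/2}\mathbf1$, so that $x_i=b_i\chi(y_i)$. Put $z_i=b_i\{\chi(y_i)-\chi(T(y_i))\}$. Theorem 3.3, (16) and the uniform continuity of $\chi$ give $\|Kx-z\|_1=o_P(p)$.

Let $v>0$ be the variance of $\chi$ under $\nu$. Both $x$ and $z$ have bounded entries, and $T$ preserves $\nu$. Hence
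$$x^\top Kx=\|b\|^2\{v(1-\varrho)+o_P(1)\},\qquad\|z\|^2=\|b\|^2\{2v(1-\varrho)+o(1)\}.$$
We have $\widehat R=1/x^\top Kx$ and
$$1/R^*=\|x\|^2-\frac{(b^\top x)^2}{1+\|b\|^2}=\|b\|^2\{v+o(1)\}.$$
This proves the first assertion. For the second,
$$\frac{\widehat w^\top\Sigma\widehat w}{\widehat R}=\frac{x^\top K\Gamma Kx}{x^\top Kx}\ge\frac{\|Kx\|^2}{x^\top Kx}\ge\frac{2z^\top Kx-\|z\|^2}{x^\top Kx}=2+o_P(1).\qquad\square$$
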